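# Large Sample Optimality of Window Selection Characterises the Bregman Divergences Among Regular Integral Losses

Claude

*Autonomous unpublished manuscript*

Let a kernel density estimator, with a compactly supported, symmetric, unimodal Lipschitz kernel, be judged by the loss $\int\ell(f,f_n)$. Suppose that $\ell$ is finite and continuous, grows polynomially, and vanishes like a power on the diagonal, with a coefficient that is continuous and satisfies a doubling condition. We prove that some data-based window size is asymptotically optimal for every bounded density if and only if $\ell$ is a Bregman divergence. In that case leave-one-out cross-validation over all positive windows is such a rule. Within this class square error is the only symmetric loss admitting an optimal rule, and none exists for Hellinger distance or for $L^p$ distance with $p\ne2$. If the convex function generating the divergence has a bounded derivative, cross-validation is optimal and consistent for every density, bounded or not.

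AMS 2020 *subject classifications.* 62G07, 62G20.
*Key words and phrases.* Asymptotically optimal, Bregman divergence, cross-validation, density power divergence, Hellinger distance, window selection.

## 1. Introduction.

Hall (1983) proved that the least squares cross-validation of Rudemo (1982) and Bowman (1984) asymptotically minimises integrated square error. Stone (1984) replaced the smoothness and tail conditions on the density by boundedness conditions; see also Nolan and Pollard (1987). Hall's starting point was that the loss function is at the statistician's disposal. Cross-validation built on Kullback-Leibler loss behaves badly, and exchanging that loss for square error removes the trouble. This raises two questions. Which other losses could have been used? And if a loss does not lend itself to cross-validation, can some other rule find its optimal window?

Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbb R^d$, and put

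$$f_n(x\mid h)=(nh^d)^{-1}\sum_{j=1}^nK\{(x-X_j)/h\}.$$

Write $f_{ni}$ for the same estimator computed from the $n-1$ observations other than $X_i$. Given a function $\ell\ge0$, define

$$L_n(h)=\int\ell\{f(x),f_n(x\mid h)\}\,dx,\qquad L_n^*=\inf_{h>0}L_n(h).\tag{1.1}$$

A *selector* is a sequence of positive Borel functions $\hat h=\hat h_n(X_1,\ldots,X_n)$. It is *asymptotically optimal* at $f$ if

$$L_n(\hat h)/L_n^*\to1\tag{1.2}$$

in probability.

Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. Set $\phi(a)=\int_0^a\psi$ and $\chi(b)=b\psi(b)-\phi(b)$. The *Bregman divergence* generated by $\phi$ is

$$\ell(a,b)=\phi(a)-a\psi(b)+\chi(b)=\int_b^a(a-s)\,d\psi(s).\tag{1.3}$$

The part of this loss that depends on the estimator is affine in $f$, which leads to the cross-validatory criterion

$$\alpha_n(h)=n^{-1}\sum_{i=1}^n\int\chi\{f_{ni}(x\mid h)\}\,dx-n^{-1}\sum_{i=1}^n\psi\{f_{ni}(X_i\mid h)\}.\tag{1.4}$$

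For $\psi(b)=2b$ this is the criterion studied by Hall. The choices $\psi(b)=b^\beta$, $\beta>0$, give the density power divergences of Basu, Harris, Hjort and Jones (1998), which after rescaling approach Kullback-Leibler loss as $\beta\to0$.

Much less is known for other losses than for square error. Marron (1985) showed that a modified likelihood cross-validation is optimal for quadratic measures of error. Hall (1987) treated Kullback-Leibler loss under conditions relating the tails of $f$ and $K$. Power divergences have been proposed for window selection by Dhaker, Deme and Ciss (2019), and Bregman divergences were studied for regression by Zhang (2008). The oracle inequalities of van der Laan and Dudoit (2003) allow general losses, but need a large validation sample and so do not cover (1.4). For $L^1$ loss, Hall and Wand (1988) obtained an optimal selector for smooth densities. Devroye and Lugosi (1996, 1997) came asymptotically within a factor 3 of the best expected error for all densities, leaving open whether the factor 1 is attainable.

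We answer both questions for a class of losses containing the $L^p$, Hellinger, Jensen-Shannon and density power divergences. Within that class, and for kernels satisfying (2.1) below, either cross-validation is asymptotically optimal at every bounded density, or no selector is.

## 2. Results.

We assume throughout that

(2.1) $K$ is a symmetric, Lipschitz probability density vanishing outside the unit ball, and $K(tz)$ is nonincreasing in $t\ge0$ for each $z$.

Our first theorem concerns Bregman divergences for which, with some constant $C_0$,

(2.2) $\psi'$ is continuous and positive on $(0,\infty)$, and $\psi'(a)\le C_0\psi'(b)$ whenever $\frac12\le a/b\le2$.

The derivative may tend to zero or to infinity at the origin.

**THEOREM 1.** *Assume* (2.1) *and* (2.2), *and let $\ell$ be given by* (1.3). *Suppose that at least one of $f$ and $\psi$ is bounded. Then with probability one, $\alpha_n$ attains its minimum over $(0,\infty)$ for all large $n$, and any minimiser $\hat h$ satisfies*

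$$L_n(\hat h)/L_n^*\to1\qquad\text{and}\qquad\int|f_n(x\mid\hat h)-f(x)|\,dx\to0.$$

*More precisely, with probability one $nL_n^*$ eventually exceeds a positive power of $n$, and for every $\varepsilon>0$,*

$$L_n(\hat h)/L_n^*=1+O\{n^\varepsilon(nL_n^*)^{-1/2}\}.$$

No smoothness or tail condition is imposed on $f$. Thus for bounded densities the sensitivity of Kullback-Leibler cross-validation to long tails is absent at every $\beta>0$. Least squares cross-validation has its own weakness: it is inconsistent when $f$ has a sufficiently sharp infinite peak (Devroye, 1989). A bounded $\psi$, such as $\psi(b)=b/(1+b)$, avoids both difficulties.

For the converse we consider general losses, subject to two conditions:

(2.3) $\ell:[0,\infty)^2\to[0,\infty)$ is continuous, vanishes exactly on the diagonal, and is bounded by a polynomial;

(2.4) for some $q>0$ and every $a>0$, the limit $w(a)=\lim_{t\to0}\ell(a,a+t)/|t|^q$ exists in $(0,\infty)$.

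**THEOREM 2.** *Assume* (2.1), (2.3) *and* (2.4), *and suppose that $\ell$ is not of the form* (1.3). *There exist $\delta>0$ and a set $\mathcal V$ of at most six positive numbers, depending only on $\ell$ and $K$, with the following property. For every selector $\hat h$ there are a density $f$ on $[0,1]^d$ with values in $\mathcal V$, and nonrandom windows $h_n$, such that*

$$P\{L_n(\hat h)>(1+\delta)L_n(h_n)\}>1/3$$

*for infinitely many $n$.*

The density $f$ does not change with $n$. It is bounded away from zero and infinity on its support, so neither tails nor peaks are responsible. The obstacle is fine oscillation, which the sample cannot detect but which moves the optimal window. Undetectable oscillation is a classical device in lower bounds for density estimation; see Devroye and Györfi (1985). What has to be shown here is that it moves the optimal window for every loss other than (1.3).

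Call $\ell$ *regular* if it satisfies (2.3) and (2.4), with $w$ continuous and $w(a)/w(b)$ bounded for $\frac12\le a/b\le2$. In each of the examples named at the end of Section 1, $w$ is a multiple of a power, and the loss is regular.

**THEOREM 3.** *Assume* (2.1), *and let $\ell$ be regular. The following are equivalent.*

(i) *Some selector is asymptotically optimal at every density on $[0,1]^d$ that is bounded away from zero and infinity there.*

(ii) *Some selector satisfies* (1.2) *almost surely at every bounded density on $\mathbb R^d$.*

(iii) *The loss $\ell$ is a Bregman divergence.*

*When they hold, the minimiser of* (1.4) *has the property in* (ii).

Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2. In view of Theorem 1, it remains to check that a regular Bregman divergence satisfies (2.2). For $a,t>0$, integration by parts in (1.3) gives

$$\psi(a+t)-\psi(a)=t^{-1}\ell(a,a+t)+\int_0^ts^{-2}\ell(a,a+s)\,ds,$$

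and there is a similar identity to the left of $a$. Hence $q>1$, and

$$|\psi(a+t)-\psi(a)|\sim q(q-1)^{-1}w(a)|t|^{q-1}\qquad(t\to0)$$

at every $a>0$. A monotone function cannot have an infinite derivative everywhere, and a strictly increasing one cannot have a zero derivative everywhere. Therefore $q=2$ and $\psi'=2w$, which gives (2.2).

**COROLLARY.** *Assume* (2.1), *and let $\ell$ be a regular loss satisfying* (i). *If $\ell$ is symmetric, it is a multiple of $(a-b)^2$. If $\ell$ is homogeneous, it is a multiple of a density power divergence, and its degree exceeds one.*

Indeed $\partial^2\ell/\partial a\,\partial b=-\psi'(b)$, so symmetry forces $\psi'$ to be constant. Homogeneity makes the strictly convex function $\phi(a)=\ell(a,0)$ a multiple of a power. In particular (i) fails for $|a-b|^p$ with $p\neq2$, for $(a^{1/2}-b^{1/2})^2$, and for the Jensen-Shannon divergence.

These results concern a scalar window and a compactly supported kernel. Kullback-Leibler loss is infinite at $b=0$ and lies outside their scope. Theorem 2 does not prevent a selector from being optimal over a class of smooth densities.

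## 3. Proofs.

The letters $c$ and $C$ denote positive constants which may change from line to line. We write $u=(nh^d)^{-1}$, $K_h=h^{-d}K(\cdot/h)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### PROOF OF THEOREM 1.

Condition (2.2) has the following consequences, with constants depending only on $C_0$:

$$s\psi'(s)\le C\psi(s),\qquad|\psi(a)-\psi(b)|\le C\psi(a\vee b)\,|a-b|/(a\vee b),\tag{3.1}$$

$$a\{\psi(a)-\psi(b)\}^2\le C\psi(a\vee b)\,\ell(a,b),\tag{3.2}$$

$$(a-b)^2\,b\psi'(b)\le C(a+b)\,\ell(a,b).\tag{3.3}$$

The first part of (3.1) comes from integrating $\psi'$ over $[s/2,s]$. The second follows from it when $\frac12\le a/b\le2$, and is trivial otherwise. When $\frac12\le a/b\le2$, the loss is comparable to $\psi'(b)(a-b)^2$, which gives (3.2) and (3.3). Otherwise the integral in (1.3) is at least $ca|\psi(a)-\psi(b)|$, and at least $c(a\vee b)b\psi'(b)$, and these bounds give (3.2) and (3.3) respectively.

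Note also that $\ell(a,b)\le\psi(a\vee b)|a-b|$, that $\chi'(s)=s\psi'(s)$, and that $\psi(2s)\le C\psi(s)$ and $\chi(2s)\le C\chi(s)$.

Let $\Pi$ be a Poisson process with intensity $nf$, and define

$$Y(x)=u\sum_{X\in\Pi}K\{(x-X)/h\},\qquad\mu(x)=EY(x)=K_h*f(x).$$

The variable

$$c_n=\int\phi(f)+n^{-1}\sum_{i=1}^n\psi\{f(X_i)\}-\int f\psi(f)$$

does not depend on $h$. The main step is the following bound, which is uniform over all densities.

**LEMMA 1.** *Assume* (2.1), (2.2) *and $\psi\le1$. Let $f$ be any density, and put $r(h)=E\int\ell(f,Y)$. For any $\varepsilon,k>0$, with probability at least $1-Cn^{-k}$,*

$$|L_n(h)-r(h)|+|\alpha_n(h)+c_n-r(h)|\le n^{\varepsilon-1}\{1+nr(h)\}^{1/2}\tag{3.4}$$

*for all $h\in[n^{-2},n]$. The constant $C$ depends only on $\varepsilon$, $k$, $K$ and $C_0$.*

Fix a small $\delta\in(0,1)$. If $\psi$ is bounded, let $\psi_n=\psi$. Otherwise let $\psi_n=\psi$ on $[0,n^{2\delta}]$, and continue it by $\psi_n'(s)=\psi'(n^{2\delta})(n^{2\delta}/s)^2$. Then $\psi_n$ satisfies (2.2) with constant $4C_0$, and $\sup\psi_n\le Cn^{C\delta}$ by (3.1). Let $\ell_n$ be the corresponding divergence, and $r_n(h)=E\int\ell_n(f,Y)$.

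**LEMMA 2.** *There is $\delta_0>0$, not depending on $\delta$, such that $\inf_{h>0}r_n(h)\ge n^{-1+\delta_0}$ for all large $n$.*

We first deduce the theorem from these lemmas. The statements in this deduction hold with probability one for all large $n$. Put $H_n=[n^{-(1+\delta)/d},n]$.

If $f$ is bounded, every ball of every radius $h$ contains at most $C(nh^d+\log n)$ observations. This follows from Bernstein's inequality, applied to balls of dyadic radius centred at the observations. Consequently

$$\sup_xf_n(x\mid h)+\sup_{i,x}f_{ni}(x\mid h)\le C(1+u\log n)\quad\text{for all }h>0.\tag{3.5}$$

Under either hypothesis of the theorem, then, replacing $\psi$ by $\psi_n$ does not alter $c_n$, nor $L_n$ and $\alpha_n$ on $H_n$. Let $\varepsilon<\delta_0/2$, and take $\delta$ small enough. Apply Lemma 1 to $\psi_n/\sup\psi_n$, and use Lemma 2 and the Borel-Cantelli lemma. We find that $L_n/r_n\to1$ uniformly on $H_n$, and that

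$$|\alpha_n(h)+c_n-L_n(h)|\le n^\varepsilon\{L_n(h)/n\}^{1/2},\qquad nL_n(h)\ge\tfrac12n^{\delta_0}\qquad(h\in H_n).\tag{3.6}$$

At $h=n^{-1/(2d)}$ we have $\int|f_n-f|\to0$ (Devroye and Györfi, 1985, Chapter 3). Since $\ell(a,b)\le\psi(a\vee b)|a-b|$, it follows that $L_n(h)\to0$, using (3.5) if $\psi$ is unbounded. Also $c_n\to\int\phi(f)\in(0,\infty)$, and so $\alpha_n(h)\to-\int\phi(f)<0$. To show that $L_n$ and $\alpha_n$ are both minimised within $H_n$, it therefore suffices to prove that

$$\inf_{h\notin H_n}L_n(h)\ge\int\phi(f)-o(1),\qquad\inf_{h\notin H_n}\alpha_n(h)\ge-o(1).\tag{3.7}$$

For $h>n$ the estimators are at most $K(0)n^{-d}$, and both bounds are immediate. For $h<n^{-(1+\delta)/d}$, that is $u>n^\delta$, the estimator vanishes off a set of measure $Cn^{-\delta}$. This gives the bound on $L_n$.

To treat $\alpha_n$, call an observation *isolated* if no other lies within distance $2h$ of it. Fix $M$, and let $I_n(h)$ count the observations which are not isolated and have $f(X_i)\le M$. Then $EI_n(h)\le Cn^2h^d$. For $n=2^k$ and $h^d=2^{-j}$, $0\le j\le3k$, Markov's inequality and the Borel-Cantelli lemma give $I_n(h)\le k^3n^2h^d$ for large $k$. At $j=3k$ this forces $I_n(h)=0$. Monotonicity in $n$ and $h$ now yields

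$$I_n(h)/n\le C(\log n)^3/u\quad\text{for all }h\le1.$$

If $\psi$ is bounded, it follows that $\alpha_n(h)\ge-(\sup\psi)P\{f(X_1)>M\}-o(1)$ uniformly in $u>n^\delta$, and $M$ is arbitrary.

If $f$ is bounded, take $M=\sup f$. At least $n/2$ observations are isolated, and each one other than $X_i$ contributes at least $ch^d\chi(u)$ to $\int\chi(f_{ni})$. With (3.5), this gives

$$u\,\alpha_n(h)\ge c\chi(u)-(\log n)^{C_1}\psi(u).$$

For every $a>0$ we have $\psi(u)\le\psi(a)+\chi(u)/a$. Taking $a=(\log n)^{C_1+1}$, we obtain $\alpha_n(h)\ge-(\log n)^{C}n^{-\delta}$. This proves (3.7).

The continuous functions $\alpha_n$ and $L_n$ thus attain their minima in $H_n$, and (3.6) gives

$$L_n(\hat h)-L_n^*\le2n^\varepsilon\{L_n(\hat h)/n\}^{1/2}=o\{L_n(\hat h)\}.$$

This proves optimality, with the stated rate. Finally $L_n(\hat h)\to0$, and $\ell(a,b)$ increases as $b$ moves away from $a$. Hence $f_n(\cdot\mid\hat h)\to f$ in measure on bounded sets, and convergence in $L^1$ follows from Scheffé's theorem.

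It remains to prove the lemmas.

**PROOF OF LEMMA 2.** By Lebesgue's differentiation theorem there are $h_0>0$ and a set $S$ of positive measure such that

$$f(x),\qquad u^{-1}\operatorname{var}Y(x),\qquad h^{-d}P(|X_1-x|\le h)$$

are bounded away from zero and infinity for $x\in S$ and $h\le h_0$. For such $x$ and large $n$, $\ell_n\{f(x),b\}\ge c\min[\{f(x)-b\}^2,1]$.

If $u\le1$, then $E(Y-f)^4\le C\{E(Y-f)^2\}^2$ on $S$, and the Paley-Zygmund inequality gives $P\{(Y-f)^2\ge cu\}\ge c$. If $u>1$, then $P(Y=0)\ge c$ on $S$. Therefore

$$r_n(h)\ge c\min(u,1)\qquad(h\le h_0).\tag{3.8}$$

Next we bound the effect of bias. Put $g=f\wedge1$ and $F(s)=\int_0^s(1-t)_+\,dt$. The concave function $F$ satisfies

$$F(m)+F'(m)(s-m)-F(s)\ge\tfrac12(s\wedge1-m\wedge1)^2.$$

Take $m=\mu(x)$ and $s=f(x-hz)$, and integrate against $K(z)$. By the Cauchy-Schwarz inequality and the symmetry of $K$,

$$F\{\mu(x)\}-K_h*F(f)(x)\ge\tfrac12|A_h(x)|^2,\qquad A_h(x)=\int z\,g(x-hz)K(z)\,dz.$$

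Since $g$ is not constant, there is a smooth, compactly supported $g_1$ with $\int g\nabla g_1\ne0$. Now

$$\int g_1A_h=h\Big\{\int zz^TK(z)\,dz\Big\}\int g\nabla g_1+O(h^2).$$

After decreasing $h_0$, the integral of $\frac12|A_h|^2$ over the support of $g_1$ is therefore at least $2c_0h^2$ for $h\le h_0$, where $c_0>0$.

Choose a smooth, compactly supported $g_2$ with values in $[0,1]$, equal to one on that support, and with second derivatives so small that $|K_h*g_2-g_2|\le c_0h^2$. As $\int F(f)\le1$,

$$\int g_2\{F(\mu)-F(f)\}=\int g_2\{F(\mu)-K_h*F(f)\}+\int(K_h*g_2-g_2)F(f)\ge c_0h^2.$$

Moreover $E\int g_2|Y-\mu|\le Cu^{1/2}$, and $|F(a)-F(b)|\le|a\wedge1-b\wedge1|$. Hence

$$E\int g_2\,|Y\wedge1-f\wedge1|\ge c_0h^2-Cu^{1/2}.$$

By (2.2), $\psi'(s)\ge cs^C$ on $(0,1]$, so that $\ell_n(a,b)\ge c|a\wedge1-b\wedge1|^{C_2}$ for some $C_2\ge1$. Take $\delta_1>0$ smaller than $1/(d+4)$ and $1/(4C_2)$. Jensen's inequality gives $r_n(h)\ge ch^{2C_2}\ge cn^{-1/2}$ for $n^{-\delta_1}\le h\le h_0$. For smaller $h$, (3.8) gives $r_n(h)\ge cn^{-1+d\delta_1}$.

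Finally, suppose that $n\to\infty$ and $h\to h'\in[h_0,\infty]$ along some sequence. Then $Y(x)\to K_{h'}*f(x)$ in probability, the limit being zero if $h'=\infty$. By Fatou's lemma, $\liminf r_n(h)\ge\int\ell(f,K_{h'}*f)$. This is positive, since Fourier transforms show that $K_{h'}*f\neq f$. Thus $r_n$ is eventually bounded away from zero on $[h_0,\infty)$. ∎

Lemma 1 cannot be proved by linearising $\psi$, because in the tails $Y$ is not close to its mean in ratio. We use instead a reversed Poincaré inequality.

**LEMMA 3.** *Assume* (2.2) *and $\psi\le1$. Let $Y$ be compound Poisson, with a jump measure $\nu$ on $(0,\infty)$ of total mass at most $n$, where $n\ge2$. Then*

$$E\int\{\psi(Y+s)-\psi(Y)\}^2\,\nu(ds)\le C(\log n)\operatorname{var}\psi(Y)+C/n,$$

*where $C$ depends only on $C_0$.*

**PROOF OF LEMMA 3.** Let $A\ge8$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ has mass $\min\{A,\nu(0,\infty)\}$, and for some $s_0\ge0$ the measure $\nu_1$ lives on $[s_0,\infty)$ and $\nu_2$ on $(0,s_0]$. Correspondingly $Y=Y_1+Y_2$ with independent terms. Let $N_1$ be the number of jumps in $Y_1$, and put $R=\psi(Y)-E\psi(Y)$.

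By Mecke's formula (Last, 2016, equation (1.7)), the contribution of $\nu_1$ is at most

$$2E(N_1R^2)+2A\,ER^2\le6A\operatorname{var}\psi(Y)+CAe^{-cA}.$$

Suppose $\nu_2\ne0$. Then $N_1\ge A/2$ except with probability $e^{-cA}$, and the exceptional event contributes at most $ne^{-cA}$. Condition on the jumps of $Y_1$, with $N_1\ge A/2$. Put $y=Y_1+EY_2$ and $v=\operatorname{var}Y_2=\int s^2\nu_2(ds)$. Then

$$s_0\le2y/A\le y/4,\qquad v\le s_0y\le2y^2/A.$$

By Bernstein's inequality, $|Y-y|\le y/4$ except with conditional probability $2e^{-cA}$. On $[3y/4,3y/2]$ the derivative $\psi'$ is comparable to $\psi'(y)$. So the conditional contribution of $\nu_2$ is at most $C\psi'(y)^2v+2ne^{-cA}$.

Let $Y_2'$ be an independent copy of $Y_2$. We have $E(Y_2-Y_2')^2=2v$ and $E(Y_2-Y_2')^4\le Cy^4$. Restricting to the event that both copies are within $y/4$ of their mean, we see that the conditional variance of $\psi(Y)$ is at least

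$$c\,\psi'(y)^2(2v-Cy^2e^{-cA}).$$

Since $y\psi'(y)\le C$, the contribution of $\nu_2$ is at most $C\operatorname{var}\psi(Y)+Cne^{-cA}$. Now take $A$ to be a large multiple of $\log n$. ∎

**PROOF OF LEMMA 1.** Put $L=\int\ell(f,Y)$ and $\xi(x,\Pi)=\psi\{Y(x)\}-\psi\{f(x)\}$, and define

$$Z=\sum_{X\in\Pi}\xi(X,\Pi\setminus\{X\})-n\int\xi(x,\Pi)f(x)\,dx.$$

We shall show that for all $p\ge2$ and $\varepsilon>0$, uniformly in $h$,

$$\|n(L-r)\|_p+\|Z\|_p\le Cn^\varepsilon(1+nr)^{1/2}.\tag{3.9}$$

Choose $\rho>0$ with $K\ge K(0)/2$ on $[-\rho,\rho]^d$, and partition $\mathbb R^d$ into cubes $Q$ of side $\rho h$. Let $Q^*$ be the set of points within distance $h$ of $Q$. Put $\lambda_Q=n\int_Qf$ and $\lambda_Q^*=n\int_{Q^*}f$, so that $\sum\lambda_Q^*\le Cn$.

The cubes fall into a bounded number of classes, within each of which the sets $Q^*$ are disjoint. Applying Rosenthal's (1970) inequality to each class, we obtain

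$$E\Big|\sum V_Q\Big|^p\le C\Big\{\Big(\sum EV_Q^2\Big)^{p/2}+\sum E|V_Q|^p\Big\}\tag{3.10}$$

whenever each $V_Q$ is centred and depends only on $\Pi\cap Q^*$.

*Step 1: the loss.* Define

$$\zeta=|Y-\mu|/\{u(\mu+u)\}^{1/2},\qquad\omega=u\{1+f/(\mu+u)\}.$$

The jumps of $Y(x)$ are at most $Cu$ and its variance is at most $Cu\mu(x)$, so each moment of $\zeta(x)$ is uniformly bounded. Since $\mu\ge cu\lambda_Q$ on $Q$, we have $n\int_Q\omega\le C$. We claim that

$$|\ell(f,Y)-\ell(f,\mu)|\le C(1+\zeta^2)\big[\omega+\{\omega\,\ell(f,\mu)\}^{1/2}\big].\tag{3.11}$$

If $\mu\ge u$ and $|Y-\mu|\le\mu/2$, use the identity

$$\ell(f,Y)-\ell(f,\mu)=\ell(\mu,Y)+(f-\mu)\{\psi(\mu)-\psi(Y)\}.$$

The first term is at most $C\psi'(\mu)(Y-\mu)^2\le Cu\zeta^2$. The second is bounded in absolute value by $C|f-\mu|\psi'(\mu)\zeta(u\mu)^{1/2}$, which is at most $C\zeta\{\omega\,\ell(f,\mu)\}^{1/2}$ by (3.1) and (3.3). In the remaining cases $\mu+u$ and $Y$ are at most $Cu(1+\zeta^2)$. The left side of (3.11) is then at most $f+Y+\mu\le C(1+\zeta^2)\omega$. This proves the claim.

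Let $W_Q=n\int_Q\ell(f,Y)$, $r_Q=EW_Q$ and $b_Q=n\int_Q\ell(f,\mu)$. From (3.11) and the Minkowski and Cauchy-Schwarz inequalities, $\|W_Q-b_Q\|_p\le C(1+b_Q^{1/2})$. Hence $b_Q\le2r_Q+C$, and

$$\|W_Q-r_Q\|_p\le C(1+r_Q)^{1/2}.\tag{3.12}$$

When $r_Q\ge1$ this gives $E|W_Q-r_Q|^p\le Cr_Q^{p/2}$.

When $r_Q<1$, every moment of $W_Q$ is at most a constant times $\lambda_Q^*$. This follows from (3.12) if $\lambda_Q^*>1$, and from $W_Q\le\lambda_Q+\#(\Pi\cap Q^*)$ otherwise. Splitting according to whether $W_Q^{p-1}\le n^\varepsilon$, and using a higher moment on the complement, we get

$$EW_Q^p\le n^\varepsilon r_Q+C\lambda_Q^*/n.$$

Since $\sum r_Q=nr$, these bounds and (3.10) prove (3.9) for $L$.

*Step 2: the variance of $Z$.* Write $Z=\sum Z_Q$, where in $Z_Q$ both the sum and the integral are restricted to $Q$. By (3.2),

$$n\int_Q\xi^2f\le CW_Q.\tag{3.13}$$

Put $D_y\xi(x)=\xi(x,\Pi\cup\{y\})-\xi(x,\Pi)$. Mecke's formula gives $EZ_Q=0$. Expanding the square and using also its two-point version (Last, 2016, equation (1.10)), we obtain the standard identity

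$$EZ_Q^2=nE\int_Q\xi^2f+n^2E\int_Q\int_QD_y\xi(x)\,D_x\xi(y)f(x)f(y)\,dx\,dy.$$

Bound the product in the last integral by the average of the two squares, and apply Lemma 3 to $Y(x)$ for each $x$. Since $\operatorname{var}\psi\{Y(x)\}\le E\xi^2(x,\Pi)$, it follows from (3.13) that

$$\sum EZ_Q^2\le C(1+nr\log n).\tag{3.14}$$

*Step 3: higher moments of $Z_Q$.* Let $N=\#(\Pi\cap Q)$. If $\lambda_Q<1$, the bound $|Z_Q|\le N+\lambda_Q$ gives $E|Z_Q|^p\le C\lambda_Q$.

For the other cubes, which number at most $n$, we use the moment theorem of Bousquet, Klochkov and Zhivotovskiy (2020) in the following form. Let $U_1,\ldots,U_N$ be functions of independent variables $X_1,\ldots,X_N$, with $E(U_i\mid X_i)=0$ and $E(U_i\mid X_j,\ j\ne i)=0$. Suppose that changing any one $X_j$, $j\ne i$, changes $U_i$ by at most $b$. Then

$$\Big\|\sum U_i\Big\|_p\le12\sqrt2\,pNb\lceil\log_2N\rceil\qquad(p\ge2).$$

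Condition on $N$ and on $\Pi\setminus Q$, and write $E'$ for the conditional expectation. The points $X_1,\ldots,X_N$ of $\Pi$ in $Q$ are then independent, with law $P_Q$ having density proportional to $f$ on $Q$. We also write $P_Q$ for integration against this law. Put

$$\xi_i(x)=\xi(x,\Pi\setminus\{X_i\}),\qquad\bar\xi=E'\xi_i,\qquad U_i=(\xi_i-\bar\xi)(X_i)-P_Q(\xi_i-\bar\xi),$$

noting that $\bar\xi$ does not depend on $i$. Then

$$Z_Q=\sum U_i+\sum\{\bar\xi(X_i)-P_Q\bar\xi\}+\sum P_Q(\xi_i-\xi)+(N-\lambda_Q)P_Q\xi,\tag{3.15}$$

the sums being empty if $N=0$.

For $x\in Q$, each point of $\Pi\cap Q$ contributes between $uK(0)/2$ and $uK(0)$ to $Y(x)$. By (3.1), therefore, $|\xi_i(x)-\xi(x)|\le C/N$, and moving one other point within $Q$ changes $\xi_i(x)$ by at most $C/N$. So the first term of (3.15) has conditional $L^p$ norm at most $C\log(N+1)$, and the third is bounded by $C$.

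Since $|\bar\xi|\le1$, Rosenthal's inequality and (3.13) bound the conditional $L^p$ norm of the second term by

$$C\{1+(NP_Q\bar\xi^2)^{1/2}\}\le C\{1+(N\lambda_Q^{-1}E'W_Q)^{1/2}\}.$$

The fourth term is at most $C|N-\lambda_Q|\lambda_Q^{-1/2}W_Q^{1/2}$ in absolute value.

As $\lambda_Q\ge1$, the variables $N/\lambda_Q$ and $(N-\lambda_Q)/\lambda_Q^{1/2}$ have bounded moments. Hölder's inequality and (3.12) now give $\|Z_Q\|_p\le C(\log n)(1+nr)^{1/2}$. Together with (3.10) and (3.14), this yields

$$\|Z\|_p\le Cn^{1/p}(\log n)(1+nr)^{1/2}.$$

Since $p$ may be increased at will, (3.9) follows.

*Step 4: uniformity in $h$.* Define

$$\beta(h)=\int\chi(Y)-n^{-1}\sum_{X\in\Pi}\psi\{Y(X)-uK(0)\}.$$

With $c_n$ computed from the points of $\Pi$, we have $\beta+c_n=L-Z/n$.

Let $h\le h'\le(1+n^{-1})h$. By (2.1), $Y(x\mid h')\ge(1+n^{-1})^{-d}Y(x\mid h)$, and the same holds after deleting a point. Both functions have integral $\#\Pi/n$, so their $L^1$ distance is at most $C\#\Pi/n^2$. By (3.1), $\chi$ is Lipschitz and $\psi\{(1+n^{-1})^{-d}s\}\ge\psi(s)-C/n$. Hence

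$$L(h')-L(h),\quad\beta(h')-\beta(h)\ \le\ Cn^{-1}(1+\#\Pi/n),\qquad r(h')-r(h)\le C/n.\tag{3.16}$$

The function $r$ is continuous, with values in $[0,2]$. Take a geometric grid in $[n^{-2},n]$ with ratio at most $1+n^{-1}$. Within each of its intervals, add the successive points at which $r$ has first fallen by a further $1/n$. The resulting grid has $O(n^2\log n)$ points, and by (3.16) $r$ varies by at most $C/n$ between neighbours.

Apply Markov's inequality to (3.9), with large $p$, at each grid point. Then condition on $\#\Pi=n$, an event of probability at least $cn^{-1/2}$. Under this conditioning $L$ becomes $L_n$, and $|\beta-\alpha_n|\le C/n$ by (3.1) and the bound $\int|f_{ni}-f_n|\le2/n$. This proves (3.4) on the grid, with $\varepsilon/2$ in place of $\varepsilon$. Using (3.16) from the grid points on either side extends it to all $h\in[n^{-2},n]$. This completes the proofs of Lemma 1 and Theorem 1. ∎

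### PROOF OF THEOREM 2.

Given $0<a_1<a<a_2$, define $\pi\in(0,1)$ by $\pi a_1+(1-\pi)a_2=a$, and put

$$\Gamma(b)=\pi\ell(a_1,b)+(1-\pi)\ell(a_2,b)-\ell(a,b).$$

This is the change in average loss when the level $a$ is replaced by an oscillation between $a_1$ and $a_2$. The next lemma is a variant of the characterisation of Bregman divergences through means; see Savage (1971) and Banerjee, Guo and Wang (2005).

**LEMMA 4.** *Assume* (2.3). *If $\Gamma$ is constant on $[a,\infty)$ for every such triple, then $\ell$ has the form* (1.3).

**PROOF OF LEMMA 4.** Fix $b,b'>0$ and $0<a_1<a<b\wedge b'$. By hypothesis, the points of the graph of $\ell(\cdot,b)-\ell(\cdot,b')$ above $a_1$, $a$ and $a_2$ are collinear for every $a_2>a$. This function is therefore affine on $[a,\infty)$, and so on $[0,\infty)$, since $a$ is arbitrarily small.

Let $b'\to0$ and put $\phi=\ell(\cdot,0)$. Then $\ell(x,b)=\phi(x)-x\psi(b)+\chi(b)$, with $\psi$ and $\chi$ continuous and zero at the origin. By (2.3), the line $x\psi(b)-\chi(b)$ lies below $\phi$ and touches it only at $b$. So $\phi$ is strictly convex with the continuous subgradient $\psi$, and (1.3) follows. ∎

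We may thus fix a triple, and a number $a'>a$, such that $\Gamma$ is not constant on $[a,(a+a')/2]$. Choose $0<\theta<\frac13$ with $\theta(a+a')<1$. Let $p$ be the function of period one that equals $a'$ on $[-\theta,0)$, $a$ on $[0,\theta)$ and $a''$ on $[\theta,1-\theta)$, where $a''>0$ makes the mean of $p$ equal to one. Put

$$\mathcal V=\{1,a,a',a'',a_1,a_2\},\qquad M=\max\mathcal V.$$

**LEMMA 5.** *For each fixed $m>1$, uniformly over densities on $[0,1]^d$ bounded by $M$,*

$$E\sup_{m^{-2}\le nh^d\le m^2}|L_n(h)-EL_n(h)|\to0.$$

**PROOF OF LEMMA 5.** All integrals may be taken over $[-1,2]^d$. Let $k$ exceed the degree of the polynomial in (2.3). Given $\eta>0$, there is a bounded Lipschitz function $\tilde\ell$ with $|\ell(x,b)-\tilde\ell(x,b)|\le\eta(1+b^k)$ for $x\le M$.

The loss computed from $\tilde\ell$ changes by $O(1/n)$ when one observation is changed, and so has variance $O(1/n)$. It is also uniformly Lipschitz in $\log h$, which ranges over an interval of fixed length. Hence the lemma holds for $\tilde\ell$.

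By (2.1), all the estimators concerned are bounded by $m^4$ times the one with the largest window, whose $k$th moment is bounded. So the error made in replacing $\ell$ by $\tilde\ell$ has expected supremum $O(\eta)$. ∎

By a diagonal argument we may choose $m=m_n\to\infty$, with $m\le\log n$, so slowly that

$$\sup_{m^{-2}\le nh^d\le m^2}|L_n(h)-EL_n(h)|=o_p(m^{-q/2})\tag{3.17}$$

uniformly over the same densities. Put $s=(m/n)^{1/d}$.

*Step 1: a striped density.* By a *step density* we mean a density on $[0,1]^d$ with values in $\mathcal V$ which is a function of $x_1$ having finitely many steps. Let $f$ be a step density equal to one when $x_1$ lies in an interval $I$.

Let $S$ be the slab of the cube above a subinterval of $I$ made up of whole periods $s[j-\theta,j+1-\theta)$. Its width $\Delta$ will be specified in Step 3, and is of exact order $m^{-q/2}$. Define the step density $f^0$ to equal $p(x_1/s)$ on $S$ and $f$ elsewhere.

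We claim that there are $c_1>0$ and $T>1$, depending only on $\ell$, $K$, $p$ and $M$, such that under $f^0$,

$$P\Big\{\inf_{h\ge Ts}L_n(h)\ge c_1\Delta\Big\}\to1.\tag{3.18}$$

Since $n^{1/2}\Delta\to\infty$, with probability tending to one no interval of length $\Delta$ contains the first coordinates of more than $2M\Delta n$ observations. Write $x^+=x+(\theta s,0,\ldots,0)$. On this event, for all $h\ge Ts$,

$$\int_Sf_n\le2M\Delta,\qquad\int_S|f_n(x^+)-f_n(x)|\,dx\le2M\Delta\int|K_h(x^+)-K_h(x)|\,dx\le C\Delta/T.$$

On a subset of $S$ of measure $\theta\Delta$ we have $f^0(x)=a'$ and $f^0(x^+)=a$. By Markov's inequality, on at least half of this subset $f_n(x)\le8M/\theta$ and $|f_n(x^+)-f_n(x)|\le4C/(\theta T)$. By compactness, $\ell(a',b)+\ell(a,b')$ is bounded away from zero when $b\le8M/\theta$ and $|b-b'|$ is small enough. This proves (3.18) for large $T$.

*Step 2: two limiting loss curves.* Let $K_1$ be the first marginal density of $K$, and put

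$$p_t(y)=\int p(y-tz)K_1(z)\,dz,\qquad B(t)=\int_0^1\ell\{p(y),p_t(y)\}\,dy.$$

The function $B$ is continuous and positive on $(0,\infty)$. For $t\le\theta/2$ the jumps of $p$ contribute separately, so that $B(t)=b_0t$ with $b_0>0$.

For $0<e<\theta/2$ define $G(t)=\int_0^e\Gamma\{p_t(y)\}\,dy$. When $t\le\theta/2$ we have $G(t)=e\Gamma(a)+t\,g(e/t)$, where

$$g(z)=\int_0^z\Big[\Gamma\Big\{a+(a'-a)\int_v^\infty K_1\Big\}-\Gamma(a)\Big]\,dv.$$

The function $g$ is bounded and does not depend on $e$. By the choice of $a'$, $g(z_0)\ne0$ for some $z_0\in(0,1]$. Put $\gamma=dq/2$, and fix $e$ so small that $e/z_0<\theta/2$ and

$$b_0(1+\gamma^{-1})\,e/z_0<\min\Big\{c_1,\inf_{\theta/2\le t\le T}B(t)\Big\}.\tag{3.19}$$

Then $G$ is not constant on $J=(0,e/z_0]$, since $G(0+)=e\Gamma(a)\neq G(e/z_0)$.

For $t_0\in J$ put $\kappa=b_0t_0^{1+\gamma}/\gamma$ and $\Phi(t)=\kappa t^{-\gamma}+B(t)$. By (3.19), $t_0$ is the unique minimiser of $\Phi$ on $(0,T]$, and $\Phi(t_0)<c_1$.

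Suppose that for every choice of $t_0\in J$, the point $t_0$ also minimised $\Phi+G$ over $J$. Then

$$G(t_0)-G(t)\le\Phi(t)-\Phi(t_0)\le C(t-t_0)^2$$

for $t,t_0$ in any compact subset of $J$. Interchanging $t$ and $t_0$ shows that $G'=0$, a contradiction. So we may fix $t_0,t_1\in J$ with $(\Phi+G)(t_1)<(\Phi+G)(t_0)$. Note that $\Phi+G>0$, since $B+G\ge0$.

There are now a compact neighbourhood $U\subset(0,T)$ of $t_0$, and $\delta>0$, such that

$$(1+2\delta)\Phi(t_0)<\min\Big\{c_1,\inf_{(0,T]\setminus U}\Phi\Big\},\qquad(1+2\delta)(\Phi+G)(t_1)<\inf_U(\Phi+G).\tag{3.20}$$

None of these choices depends on $f$, on $I$ or on the selector.

*Step 3: the loss under $f^0$.* With $\mathcal N$ a standard normal variable, put

$$V=E|\mathcal N|^q\int_{[0,1]^d}w\{f(x)\}\Big\{f(x)\int K^2\Big\}^{q/2}dx.$$

Take $\Delta\sim Vm^{-q/2}/\kappa$. This is compatible with $\Delta$ being a multiple of $s$, since $s=o(m^{-q/2})$. We show that under $f^0$,

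$$EL_n(ts)/\Delta\to\Phi(t)\tag{3.21}$$

uniformly on compact subsets of $(0,\infty)$.

Let $h=ts$, so that $nh^d=mt^d$. All moments of $f_n(x)$ are bounded. The points within distance $h$ of a discontinuity of $f$, or of the boundary of $S$, therefore contribute $O(s)=o(\Delta)$ to $EL_n$. Here the boundary of the cube counts as a discontinuity.

At any other point of the cube outside $S$, the density is constant on the ball of radius $h$. Then $(nh^d)^{1/2}\{f_n(x)-f(x)\}$ converges, with all its moments, to a centred normal law of variance $f(x)\int K^2$. Only finitely many levels occur, and for each level $v$, (2.3) and (2.4) give $\ell(v,b)\le C(|b-v|^q+|b-v|^k)$ for some $k\ge q$. So these points contribute

$$V(mt^d)^{-q/2}\{1+o(1)\}=\Delta\kappa t^{-\gamma}\{1+o(1)\}.$$

At the remaining points of $S$, $f_n(x)$ has mean $p_t(x_1/s)$ and variance $O(1/m)$. They contribute $\Delta\{B(t)+o(1)\}$. This proves (3.21).

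The same normal approximation shows that $EL_n(h)\ge c(nh^d)^{-q/2}$ when $m_0\le nh^d\le m^2$, for a large constant $m_0$. When $nh^d\le m_0$ we have $P\{f_n(x)=0\}\ge c$, and so $EL_n(h)\ge c$. When $nh^d<m^{-2}$ the estimator vanishes off a set of measure $O(m^{-2})$, and so $L_n(h)\ge c$.

By (3.17), then, for a small enough fixed $\tau>0$ we have $\inf_{h\le\tau s}L_n(h)\ge c_1\Delta$ with probability tending to one. Combining this with (3.17), (3.18), (3.20) and (3.21), we obtain

$$P_{f^0}\Big\{\inf_{h/s\notin U}L_n(h)>(1+\delta)L_n(t_0s)\Big\}\to1.\tag{3.22}$$

*Step 4: adding the oscillation.* Let $S_e$ be the part of $S$ on which $x_1/s\in[0,e)$ modulo one. There $f^0=a$. Divide each of the corresponding $x_1$-intervals into $N$ equal pieces. On each piece replace $a$ by $a_1$ on the first fraction $\pi$, and by $a_2$ on the rest. Call the resulting step density $f^1$.

Hold $n$ fixed and let $N\to\infty$. The joint densities of the sample under $f^1$ are uniformly bounded, and their integrals over rectangles converge to those under $f^0$. Hence $P_{f^1}(A)\to P_{f^0}(A)$ for every Borel event $A$.

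By equicontinuity, $E_{f^1}\ell\{v,f_n(x\mid h)\}\to E_{f^0}\ell\{v,f_n(x\mid h)\}$ uniformly for $v\in\mathcal V$ and $(x,h)$ in compact sets. It follows that

$$E_{f^1}L_n(h)\to E_{f^0}L_n(h)+\int_{S_e}E_{f^0}\Gamma\{f_n(x\mid h)\}\,dx$$

uniformly for $h$ in compact subsets of $(0,\infty)$, each loss being measured from the density that generates the sample.

As $n\to\infty$, the last integral at $h=ts$ equals $\Delta\{G(t)+o(1)\}$, by the argument used for $B$. We may therefore choose $N=N_n$ so large that

$$P_{f^1}(\hat h/s\in U)-P_{f^0}(\hat h/s\in U)\to0\tag{3.23}$$

and $E_{f^1}L_n(ts)/\Delta\to\Phi(t)+G(t)$ uniformly on compact sets. By (3.17) and (3.20),

$$P_{f^1}\Big\{\inf_{h/s\in U}L_n(h)>(1+\delta)L_n(t_1s)\Big\}\to1.\tag{3.24}$$

From (3.22)–(3.24),

$$\sum_{j=0}^1P_{f^j}\{L_n(\hat h)>(1+\delta)L_n(t_js)\}\ge1-o(1).$$

Thus for every large $n$ there are a step density, differing from $f$ only where $x_1\in I$, and a nonrandom window $h_n$, for which

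$$P\{L_n(\hat h)>(1+\delta)L_n(h_n)\}>1/3.\tag{3.25}$$

*Step 5: a single density.* For fixed $n$ and $h_n$, inequality (3.25) survives any change of the density, with values in $\mathcal V$, on a set of small enough measure. Indeed, as that measure tends to zero the laws of the sample converge in total variation, and $L_n(h)$ converges for each sample and each $h$. The event in (3.25) is defined by a strict inequality, so Fatou's lemma applies.

Start with the uniform density $f^{(0)}$ and $\eta_1=1$. Suppose the step density $f^{(k-1)}$ equals one for $0<x_1<\eta_k$. Apply Steps 1–4 with $I=(\eta_k/2,\eta_k)$, to obtain $n_k>n_{k-1}$ and a step density $f^{(k)}$ satisfying (3.25) at $n=n_k$. Then choose $\eta_{k+1}<\eta_k/2$ so small that this inequality survives all such changes on $\{x_1<\eta_{k+1}\}$.

The $f^{(k)}$ converge pointwise to a density with values in $\mathcal V$, which agrees with $f^{(k)}$ where $x_1\ge\eta_{k+1}$. This density satisfies (3.25) at every $n_k$. ∎
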